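# Identification by the Elastic Net in Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency of the elastic net GMM estimator has been asserted under eigenvalue bounds on the Jacobian alone, with no global identification condition. This paper determines when such bounds suffice. The parameter space is $[-a,a]^p$. The true vector has at most $s<p$ nonzero coordinates, each of size at most $c<a$. The Jacobian of some $p$ linear combinations of the moments has all its singular values, over the whole space, within a ratio $\kappa$.

Let $c$ be fixed and $s\to\infty$. Under rate conditions on the tuning parameters, an elastic net with $\lambda_1\le 2c\lambda_2$ is consistent if $(\kappa-1)\sqrt s$ stays below $2\pi a/c$ by a fixed margin. Above that value there are models in which no estimator is consistent over this class. The lasso and unpenalized GMM have strictly smaller thresholds, which we find. So does the adaptive second step, for a range of tuning parameters. When $\kappa\to\infty$, the critical value of $c\sqrt s$ is asymptotically $\pi a/\kappa$. The proofs also show that the injectivity constant of the $p$-dimensional cube, in the sense of F. John, is $1+(2\pi+o(1))/\sqrt p$.

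**Keywords:** Global identification; Penalized estimators; Quasi-isometry; GMM

## 1 Introduction

The generalized method of moments (GMM) of Hansen (1982) relies on the population moments vanishing only at the true parameter. In nonlinear models this is hard to check and is usually assumed (Newey and McFadden, 1994). It can fail in simple models (Domínguez and Lobato, 2004). A rank condition on the Jacobian $G(\beta)$ is easier to examine, but by itself it gives only local identification (Rothenberg, 1971).

Caner and Zhang (2014) carry the elastic net of Zou and Hastie (2005), and its adaptive version in Zou and Zhang (2009), over to GMM with a diverging number of parameters. Their consistency theorem has no global identification condition. It uses a parameter space with bounded coordinates and bounds $b\le \mathrm{Eig}(G'WG)\le B$. The proof applies the mean value theorem to a vector function, and Section 4 shows that the theorem is false as stated. This leaves a natural question. How tight must the bounds be for the conclusion to hold, and does a penalty that prefers small roots help?

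We answer with sharp constants. Put $\kappa=\sqrt{B/b}$ and consider for now a just identified model on $[-a,a]^p$. The answer compares two lengths.

The first length is the smallest distance between an interior root and another root. We show that it is asymptotically $4\pi a/(\kappa-1)$ as $\kappa\to1$, whatever the dimension. For roots near the origin it is asymptotically $2\pi a/\kappa$ as $\kappa\to\infty$.

The second length is the largest distance from the truth to a point with no larger penalty. Suppose the truth has at most $s$ nonzero coefficients of size at most $c<a$. This distance is then $2c\sqrt s$, the diameter of the class, exactly when $\lambda_1\le2c\lambda_2$. It is larger for the lasso.

In these regimes, and under rate conditions on the tuning, consistency is guaranteed when the second length is below the first and can fail when it is above. The ridge term therefore has a role apart from collinearity: with enough of it, the estimator reaches the limit that binds all estimators. The adaptive second step can lose this advantage and move from the right root to a wrong one.

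Earlier work on global identification uses other information. Gale and Nikaido (1965) impose sign conditions on the Jacobian, and Komunjer (2012) uses properness and a sign condition on its determinant. Forneron and Zhong (2023) study the convergence of algorithms under rank conditions, including one on $G(\beta_1)'WG(\beta_2)$. In penalized GMM, Fan and Liao (2014) and Belloni et al. (2018) impose identifiability conditions directly.

The closest mathematics is the theory of quasi-isometries of John (1961, 1968, 1969, 1970). Sufficient conditions for injectivity are known for balls, for convex sets with given inner and outer radii (Gevirtz, 1982a,b), and for uniform domains (Martio and Sarvas, 1979). The order $p^{-1/2}$ for the cube is the ratio of its two radii, and we do not claim that order as new. To our knowledge, the sharp constants and the results on penalization are new.

Section 2 describes the model. Section 3 states the results. Section 4 gives the examples that show sharpness, and Section 5 concludes. Proofs are in the Appendix.

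## 2 Model

The parameter space is $Q=[-a,a]^p$, with $a$ fixed. There are $q\ge p$ moments, and

$$\bar g(\beta)=n^{-1}\sum_{i=1}^n g(X_i,\beta),\qquad m(\beta)=E\bar g(\beta),\qquad G(\beta)=\partial m(\beta)/\partial\beta'.$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $U(z,r)$ for an open ball. The depth $d(z)=a-\|z\|_\infty$ is the distance from $z$ to the boundary of $Q$, and it is a concave function. Also $\operatorname{sinc}t=(\sin t)/t$, and "wpa1" means with probability approaching one.

### 2.1 The Estimators

For $\lambda_1,\lambda_2\ge0$, the elastic net estimator $\hat\beta$ is any measurable minimizer over $Q$ of

$$S_n(\beta)=n^2\bar g(\beta)'W_n\bar g(\beta)+P(\beta),\qquad P(\beta)=\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2. \tag{1}$$

For $\gamma>1$, the adaptive estimator $\hat\beta^*$ minimizes over $Q$

$$S_n^*(\beta)=n^2\bar g(\beta)'W_n\bar g(\beta)+\lambda_1^*\sum_j\hat w_j|\beta_j|+\lambda_2\|\beta\|^2,\qquad \hat w_j=|\hat\beta_j|^{-\gamma}, \tag{2}$$

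with $\beta_j$ set to zero if $\hat\beta_j=0$. Caner and Zhang multiply both estimators by $1+\lambda_2/n$. We omit this factor, which changes none of the conclusions below when $\lambda_2=O(\sqrt n)$.

**Assumptions.**

1. The functions $\bar g$ and $m$ are continuously differentiable on $Q$, $m(\beta_0)=0$, $q/n\to0$, and $\|\bar g(\beta_0)\|=O_p(\sqrt{q/n})$. Also $\sup_Q\|\partial\bar g/\partial\beta'-G\|\to_p0$. The eigenvalues of $W_n$ lie in a fixed compact subset of $(0,\infty)$ wpa1.

2. For some nonrandom $p\times q$ matrix $M$ of bounded norm, the eigenvalues of $G(\beta)'M'MG(\beta)$ lie in $[b,B]$ for all $\beta\in Q$. Here $b>0$ is fixed, and $B$ may depend on $n$.

3. The vector $\beta_0$ belongs to $\Theta(s,c)$, the set of vectors with at most $s$ nonzero coordinates, each at most $c$ in absolute value. Here $s<p$, and $c$ is bounded away from $a$.

4. The largest penalty in this class, $\bar P=s(\lambda_1c+\lambda_2c^2)$, is positive, and either

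   (i) $q=p$, $\ p/n=o(sc^2)$ and $\lambda_1p/\sqrt n=o(\bar P)$; or

   (ii) $nq=o(\bar P)$.

When $q=p$ and $M=W^{1/2}$, Assumption 2 is the population form of (6)–(7) in Caner and Zhang (2014). The matrix $M$ need not be known or related to $W_n$. When $q>p$, the assumption concerns a square subsystem. Example 3 shows that bounds on the full system would not be enough.

Assumption 4(i) depends on the tuning only through $\lambda_1/\lambda_2$. It therefore allows the light penalties $\lambda_1,\lambda_2=o(n)$ of Caner and Zhang. Assumption 4(ii) covers overidentified models, where the penalty has to exceed the noise in the criterion.

Throughout, $\kappa=\sqrt{B/b}$ and $\delta=\kappa-1$. Let $\mathcal F(\kappa)$ be the class of $C^1$ maps $f:Q\to\mathbb R^p$ whose Jacobian has all singular values in $[1,\kappa]$ at every point. Assumption 2 says that $f=Mm/\sqrt b$ is in $\mathcal F(\kappa)$.

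## 3 Asymptotics

The first two theorems are deterministic. They show how far apart two roots must be.

### Theorem 1

*(i) For each $\epsilon\in(0,1)$ there is $\delta_0>0$, independent of $p$ and $a$, with the following property. Let $\delta\le\delta_0$, $f\in\mathcal F(1+\delta)$, $d(x)\ge\epsilon a$, $y\in Q$ and $\delta\|x-y\|\le4\pi a$. Then*

$$\|f(x)-f(y)\|\ge\Big\{\operatorname{sinc}\Big(\frac{\delta\|x-y\|}{4a}\Big)-\epsilon\Big\}\|x-y\|. \tag{3}$$

*(ii) Let $\kappa_p$ be the supremum of the $\kappa$ for which every map in $\mathcal F(\kappa)$ is injective. Then $\sqrt p\,(\kappa_p-1)\to2\pi$ as $p\to\infty$.*

### Theorem 2

*Let $\kappa\ge1$, $f\in\mathcal F(\kappa)$, and $d(x),d(y)\ge r$. If $\kappa\|x-y\|<2\pi r$, then*

$$\|f(x)-f(y)\|\ge\min\Big\{\|x-y\|,\ \frac{2\pi r-\kappa\|x-y\|}{1+2\pi}\Big\}. \tag{4}$$

**Remarks.**

1. Example 1 shows that the sinc term in (3) cannot be improved. Example 2 shows that the constant $2\pi$ in the hypothesis of Theorem 2 cannot be increased.

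2. The proof of Theorem 2 works on any convex domain. On a ball of radius $a$ it gives injectivity on the concentric open ball of radius $\pi a/(\kappa+\pi)$. The radius in John (1968) is $a/\kappa$. For $p\ge2$, ours is asymptotically best possible as $\kappa\to\infty$.

We now turn to the estimators. Define

$$D^2=4sc^2+sc(a-c)\frac{(\lambda_1-2c\lambda_2)_+}{\lambda_1+a\lambda_2},\qquad r_n=\sqrt{\frac qn}+\frac{(\lambda_1+c\lambda_2)\sqrt s}{n^2}. \tag{5}$$

Lemma 5 shows that a point with penalty at most $\bar P$ is within distance $D$ of $\beta_0$. In the negative statements below, the models have the given $p,q,s,c,b,B$ and satisfy Assumptions 1–3. They have Gaussian data and real analytic moments.

### Theorem 3

*Let Assumptions 1–4 hold, with $c$ fixed and $s\to\infty$.*

*(i) If $\limsup\delta D<4\pi a$, then $\|\hat\beta-\beta_0\|=O_p(r_n)$.*

*(ii) If $\liminf\delta D>4\pi a$, there are models and a constant $c_1>0$ such that $\|\hat\beta-\beta_0\|\ge c_1\sqrt s$ wpa1.*

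*(iii) If $\delta\sqrt s\ge2\pi a/c$, there is a model in which two points of $\Theta(s,c)$, at distance $2c\sqrt s$, generate the same distribution of the data.*

**Remarks.**

1. We have $D=2c\sqrt s$ if and only if $\lambda_1\le2c\lambda_2$. In that case the thresholds in (i) and (iii) coincide, so no estimator can improve on the elastic net. For the lasso, $D^2=sc(a+3c)$, and its threshold is strictly smaller.

2. If $\lambda_1,\lambda_2=O(n)$, then $r_n=O(\sqrt{q/n})$. Under Assumption 4(ii), the same rate holds when $\lambda_1\le2c\lambda_2$, $nq/s=o(\lambda_2)$ and $\lambda_2=O(n^{3/2}\sqrt{q/s})$. Such a choice always exists.

3. Without a penalty, $D$ is replaced by $D_0=\{s(a+c)^2+(p-s)a^2\}^{1/2}$, the largest distance from $\Theta(s,c)$ to a point of $Q$. If $\limsup\delta D_0<4\pi a$, then (3) and Lemma 7 give the rate $\sqrt{q/n}$. If $\liminf\delta D_0>4\pi a$, Example 1 can make $(-a,\dots,-a,0)$ a second root. Thus the penalty removes $p$ from the threshold.

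The next result allows any condition number, provided the coefficients are small. Here $c$ may depend on $n$, and $s$ need not diverge.

### Theorem 4

*Fix $\epsilon\in(0,1)$.*

*(i) Under Assumptions 1–4, if $\lambda_1\le2c\lambda_2$ and $c\sqrt s\le(1-\epsilon)\pi a/(\kappa+2\pi)$, then $\|\hat\beta-\beta_0\|=O_p(r_n)$.*

*(ii) There is $\kappa_0(\epsilon)$ with the following property. If $\kappa\ge\kappa_0$ and $c\sqrt s\ge(1+\epsilon)\pi a/\kappa$, then in some model two distinct points of $\Theta(s,c)$ generate the same distribution of the data.*

Finally we consider the adaptive step. Let $\eta$ be the smallest nonzero $|\beta_{0j}|$, and put $\Lambda=\lambda_1^*\eta^{1-\gamma}$. Note that $D<(a+c)\sqrt s$.

### Theorem 5

*Let Assumptions 1–4 hold, with $c$ fixed, $s\to\infty$ and $r_n=O(\sqrt{q/n})$.*

*(i) Suppose that $\limsup\delta(a+c)\sqrt s<4\pi a$, $\ q/n=o(\eta^2)$, and $nq+s\lambda_2+s\Lambda=o(\lambda_1^*(n/q)^{\gamma/2})$. Then*

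$$\|\hat\beta^*-\beta_0\|=O_p\Big(\sqrt{q/n}+(\lambda_1^*\eta^{-\gamma}+\lambda_2)\sqrt s/n^2\Big). \tag{6}$$

*(ii) Suppose that $\limsup\delta D<4\pi a<\liminf\delta(a+c)\sqrt s$. Suppose also that $nq+s\lambda_2+s\lambda_1^*=o(\Lambda)$ and $\Lambda=O(n^2\eta^2)$. Then there are models with this $\eta$ in which $\|\hat\beta-\beta_0\|=O_p(\sqrt{q/n})$, but $\|\hat\beta^*-\beta_0\|>D$ wpa1.*

**Remarks.**

1. In (ii), one small coefficient carries almost all of the adaptive penalty. A false root that sets this coefficient to zero is preferred, even though its other coordinates are large.

2. The rate conditions in both parts hold for $p=q\approx n^{1/4}$, $s\approx p/2$, $\gamma=6$, $\eta=n^{-1/10}$, $\lambda_1^*=n^{0.95}$, $\lambda_2=n^{1/2}$ and $\lambda_1=c\lambda_2$. These choices also meet the rate conditions of Caner and Zhang.

3. The failure has a simple remedy: minimize (2) subject to $\|\beta-\hat\beta\|\le1$. Then $\beta_0$ is feasible wpa1. By (3) and Lemma 7, (6) holds as soon as $\limsup\delta D<4\pi a$ and $q/n=o(\eta^2)$.

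## 4 Examples

Any $F\in\mathcal F(\kappa)$ defines a model. Put $\mu(\beta)=(\sqrt b\,F(\beta)',0')'\in\mathbb R^q$. Take independent $X_i\sim N(\mu(\beta_0),I_q)$, with $g(X,\beta)=X-\mu(\beta)$, $W_n=I_q$ and $M=(I_p,0)$. Assumptions 1 and 2 hold. Two points with the same image under $F$ give the same distribution of the data.

In Examples 1 and 2, $e$ is a unit vector orthogonal to the last coordinate vector $e_p$. We write $z=te+ue_p+z^\perp$, so that $|u|\le a$ on $Q$.

**Example 1.** For $\omega>0$, bend the cube as one bends a beam:

$$F(z)=(\omega^{-1}+a+u)\{\cos(\omega t)e+\sin(\omega t)e_p\}+z^\perp. \tag{7}$$

The derivatives in $t$, $u$ and $z^\perp$ are orthogonal. The first has length $1+\omega(a+u)$, and the others have length one. Hence $F\in\mathcal F(1+2a\omega)$.

With $\omega=\delta/(2a)$ and $y=x+Le$, the ratio $\|F(x)-F(y)\|/L$ is at most $(1+\delta)|\operatorname{sinc}(\delta L/4a)|$. This matches (3). Taking $\omega=2\pi/L$ instead gives

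$$x_p=y_p,\quad \delta\|x-y\|\ge4\pi a\quad\Longrightarrow\quad F(x)=F(y)\ \text{ for some }F\in\mathcal F(1+\delta). \tag{8}$$

Apply (8) to $\beta_0$ and $-\beta_0$, with $q=p$ and the rates in Remark 2 after Theorem 5. Both points satisfy the assumptions of Theorem 1 in Caner and Zhang (2014), so its conclusion cannot hold. This happens even though $B/b\to1$ when $\|\beta_0\|\to\infty$. The faulty step is the passage from their (16) to (17).

**Example 2.** By scaling, take $a=1$. For $\xi\in(0,1/3]$, put

$$\rho(u)=\xi+(1+\xi)(1+u),\qquad \psi(t)=\xi^{-1}\tanh\{\xi(1-\xi)\kappa t\},\qquad \vartheta=\psi(t)/\rho(u)+\sqrt\kappa\,t,$$

and $F(z)=\rho(u)(\cos\vartheta\,e+\sin\vartheta\,e_p)+z^\perp$.

In the radial and angular directions, $\partial_tF=(0,A)$ and $\partial_uF=(1+\xi,H)$. Here

$$\xi\sqrt\kappa\le A=\psi'+\sqrt\kappa\rho\le(1-\xi)\kappa+3\sqrt\kappa,\qquad |H|\le2/\xi^2.$$

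The larger singular value of this block is at most $A+C_\xi$, where $C_\xi$ depends only on $\xi$. The smaller one is therefore at least $(1+\xi)A/(A+C_\xi)$. Thus $F\in\mathcal F(\kappa)$ for large $\kappa$.

At $t=\tau/\kappa$ and $u=0$, the angle $\vartheta$ tends to $\tanh\{\xi(1-\xi)\tau\}/\{\xi(1+2\xi)\}$ as $\kappa\to\infty$. This limit tends to $\tau$ as $\xi\to0$. So for small $\xi$ and large $\kappa$, we have $\vartheta=\pi$ at some $t_0\in(0,(1+\epsilon)\pi/\kappa]$. Since $\vartheta$ is odd in $t$, $F(t_0e)=F(-t_0e)$.

**Example 3.** Let $q=p+1$. Given $x\ne y$, put $e=(y-x)/\|y-x\|$ and $\omega=2\pi/\|y-x\|$, and write $z=te+z^\perp$. The map $z\mapsto(z^\perp,\omega^{-1}\cos\omega t,\omega^{-1}\sin\omega t)$ has $G'G=I_p$, and it takes the same value at $x$ and $y$. With one extra moment, even $B=b$ for the full system does not identify the parameter.

Table 1 collects the thresholds for fixed $c$ and $s\to\infty$.

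**Table 1. Thresholds for the Condition Number**

| Estimator | Critical value of $(\kappa-1)\sqrt s$ | Value at $a=10c$, $p=4s$ |
|---|---|---|
| Best possible | $2\pi a/c$ | 62.8 |
| Elastic net, $\lambda_1\le2c\lambda_2$ | $2\pi a/c$ | 62.8 |
| Lasso | $4\pi a/\sqrt{c(a+3c)}$ | 34.9 |
| Adaptive elastic net | $4\pi a/(a+c)$ | 11.4 |
| Unpenalized GMM | $4\pi a\sqrt s/D_0$ | 6.1 |

*Note: The last column evaluates the asymptotic formulas and is not a simulation. The adaptive row is for tuning that meets the rate conditions in both parts of Theorem 5.*

## 5 Conclusion

Eigenvalue bounds on a square system of moments can replace a global identification assumption, but only up to a sharp threshold. For sparse parameters, an elastic net with enough ridge weight attains that threshold, while the lasso does not. The adaptive step should be kept close to the first step.

These are worst-case thresholds, and a particular model may be identified well beyond them. The results concern global minimizers, and they do not address computation or the oracle limit law. The sharp constant for a fixed $\kappa$ remains open.

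## Appendix

A map in $\mathcal F(\kappa)$ is $\kappa$-Lipschitz on $Q$, and it is a local homeomorphism in the interior. We use uniqueness of lifts repeatedly. That is, two continuous maps from a connected set into the interior of $Q$ agree everywhere if they agree at one point and have the same composition with $f$.

**Lemma 1** (John, 1968). *Let $f:Q\to\mathbb R^p$ be $C^1$ with all singular values at least one, and let $d(z)\ge r>0$. There is a 1-Lipschitz map $\varphi_z$ on $U(f(z),r)$ with $f\circ\varphi_z=\mathrm{id}$ and $\varphi_z(f(z))=z$. If $f\in\mathcal F(\kappa)$, then $\varphi_z(f(y))=y$ on $U(z,r/\kappa)$, so $f$ does not decrease distances on that ball.*

The map $\varphi_z$ is obtained by lifting the rays from $f(z)$. The lifts have speed at most one, so they cannot reach the boundary.

Write $\Delta_kf(z)=f(z+k)-f(z)$, and call $z$ *deep* if $d(z)\ge5$. The next lemma will be applied after a change of scale. Its method follows Hyers and Ulam (1945) and John (1961).

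**Lemma 2.** *Let $f\in\mathcal F(1+\delta)$ with $\delta\le1$. There is an absolute constant $C$ such that the following hold.*

*(a) If $z$ is deep and $\|h\|,\|k\|\le2$, then $\|k\|\le\|\Delta_kf(z)\|\le\kappa\|k\|$ and $|\langle\Delta_hf(z),\Delta_kf(z)\rangle-\langle h,k\rangle|\le C\delta$.*

*(b) If $z$, $z+h$, $z+k$ and $z+h+k$ are deep, then $\|\Delta_h\Delta_kf(z)\|\le C\delta(1+\|h\|)(1+\|k\|)$.*

*(c) If $x,y$ are deep and $L=\|x-y\|$, then $\|f(x)-f(y)\|\ge L\{1-C\delta(1+L)\}$.*

*Proof.* By Lemma 1, $f$ multiplies distances in $U(z,5/2)$ by factors in $[1,\kappa]$. Polarization gives (a).

For (b), first let $\|h\|,\|k\|\le1$. Given a unit vector $\nu$, Lemma 1 provides $v$ with $\|v\|\le1$ and $\Delta_vf(z)=\nu$. By (a),

$$\langle\nu,\Delta_{h+k}f(z)-\Delta_hf(z)-\Delta_kf(z)\rangle=\langle v,(h+k)-h-k\rangle+O(\delta)=O(\delta).$$

This proves (b) for short vectors. In general, divide the parallelogram into $\lceil\|h\|\rceil\times\lceil\|k\|\rceil$ equal cells and add. All their vertices are deep, by concavity of $d$.

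For (c), the case $L\le1$ follows from (a). Otherwise cut the segment into $\lceil L\rceil\le2L$ equal steps. By (b), each increment of $f$ differs from the first by $O(\delta(1+L))$. The first has length at least $L/\lceil L\rceil$. Q.E.D.

The main estimate is the following.

**Lemma 3.** *For $\epsilon\in(0,1/2)$ and $K_0\ge1$, there is $\delta_0=\delta_0(\epsilon,K_0)\in(0,1]$ with the following property. Let $\delta\le\delta_0$, $f\in\mathcal F(1+\delta)$, $d(x),d(y)\ge r$ and $L=\|x-y\|$. If $0<w\le\min\{K_0r,(1-\epsilon)a\}$ and $\delta L\le4\pi w$, then*

$$\|f(x)-f(y)\|\ge\{\operatorname{sinc}(\delta L/4w)-\epsilon\}L.$$

*Proof.* Replacing $f(z)$ by $f(hz)/h$, for a scalar $h>0$, divides all lengths by $h$ and preserves the hypotheses. We may therefore assume that $w=\lceil12K_0/\epsilon\rceil$. Then $\epsilon r\ge12$.

All $O(\cdot)$ constants below depend only on $\epsilon$ and $K_0$. Let $\ell\ge4K_0/\epsilon$ be an integer. We will choose $\ell$ large and then $\delta_0$ small.

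If $L\le\ell^2$, Lemma 2(c) gives the result once $\delta\ell^2$ is small. So assume $L>\ell^2$, and put $e=(y-x)/L$ and $\omega=\delta/(2w)$.

*Step 1: A strip inside the cube.* Let $z\pm\ell e$ lie on the segment $[x,y]$, and put

$$S=f(z+\ell e)-2f(z)+f(z-\ell e).$$

Choose a unit vector $\nu$ with $\langle\nu,S\rangle=\|S\|$. By Lemma 1, choose $v$ with $\|v\|\le1$ and $\Delta_vf(z)=\nu$.

Put $\theta_j=w|v_j|/a\le1-\epsilon$ and $\sigma_j=-\theta_jz_j$, so that $\|\sigma\|\le w$. Define

$$\zeta(t,u)=z+\sigma+te+uv,\qquad |t|\le\ell,\quad |u|\le w.$$

Its $j$th coordinate is $(1-\theta_j)(z_j+te_j)+\theta_jte_j+uv_j$, where $e_j$ here denotes the $j$th coordinate of $e$. Since $|e_j|\le2a/L$ and $\theta_j\le w/a$,

$$|\zeta_j|\le(1-\theta_j)(a-r)+2w\ell/L+\theta_ja\le a-\epsilon r+2K_0r/\ell\le a-\epsilon r/2.$$

Thus $d(\zeta)\ge6$. Every point within distance one of the strip, or of $[x,y]$, is deep.

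*Step 2: The two edges of the strip limit the bending.* For integer $t$, define

$$E_\pm(t)=f(\zeta(t,\pm w)),\qquad V_\pm(t)=E_\pm(t+1)-E_\pm(t),$$

$$N(t)=\frac{E_+(t)-E_-(t)}{2w},\qquad T(t)=\frac{V_+(t)+V_-(t)}2.$$

The vector $N(t)$ is the average of $\Delta_vf(\zeta(t,u))$ over $u=-w,\dots,w-1$. By Lemma 2(b),

$$N(t)=\Delta_vf(\zeta(t,0))+O(\delta),\qquad T(t)=\Delta_ef(\zeta(t,0))+O(\delta).$$

Together with Lemma 2(a),(b), these give

$$\langle N(t),T(t)\rangle=\langle v,e\rangle+O(\delta),\qquad N(t)=\nu+O(\delta\ell),\qquad T(t+1)-T(t)=O(\delta). \tag{9}$$

Also $1\le\|V_\pm(t)\|\le\kappa$, so

$$|\langle N(t+1)-N(t),T(t)\rangle|=\frac{\big|\|V_+(t)\|^2-\|V_-(t)\|^2\big|}{4w}\le\frac{\kappa^2-1}{4w}=\omega+O(\delta^2). \tag{10}$$

Fix $t\in\{0,\dots,\ell-1\}$. Summation by parts over $i=t-\ell,\dots,t-1$ gives

$$\sum_i\langle N(i+1),T(i+1)-T(i)\rangle=\langle N(t),T(t)\rangle-\langle N(t-\ell),T(t-\ell)\rangle-\sum_i\langle N(i+1)-N(i),T(i)\rangle.$$

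By (9) and (10), the right side is at most $\omega\ell+O(\delta+\delta^2\ell)$. By (9), replacing $N(i+1)$ by $\nu$ on the left costs $O(\delta^2\ell^2)$. Hence

$$\langle\nu,T(t)-T(t-\ell)\rangle\le\omega\ell+O(\delta+\delta^2\ell^2).$$

Now sum over $t$. Lemma 2(b), with increments $\ell e$ and $\sigma\pm wv$, gives

$$\sum_{t=0}^{\ell-1}\{T(t)-T(t-\ell)\}=\tfrac12\sum_\pm\{E_\pm(\ell)-2E_\pm(0)+E_\pm(-\ell)\}=S+O(\delta\ell).$$

With $\chi=1/\ell+\delta\ell$, we conclude that

$$\|S\|\le\omega\ell^2\{1+O(\chi)\}. \tag{11}$$

*Step 3: Comparison with a circle.* This is a discrete form of the argument of Schur (1921). Let $J=\lfloor L/\ell\rfloor$, and put $Y_i=\Delta_{\ell e}f(x+i\ell e)/\ell$ for $0\le i<J$.

By Lemma 2(c), $\|Y_i\|=1+O(\delta\ell)$. By (11), the angle between $Y_i$ and $Y_{i+1}$ is at most $\omega\ell\{1+O(\chi)\}$.

Put $i_0=\lfloor J/2\rfloor$, and recall that $\omega L\le2\pi$ and $\ell/L<1/\ell$. For $t\in[i\ell,(i+1)\ell]$, the angle between $Y_i$ and $Y_{i_0}$ is therefore at most $\omega|t-L/2|+O(\chi)$. Here $\omega|t-L/2|\le\pi$, and the cosine is decreasing and Lipschitz on $[0,\pi]$.

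Project $f(y)-f(x)$ on the direction of $Y_{i_0}$. The last piece of the segment has length below $\ell$ and contributes $O(\chi L)$. We obtain

$$\|f(y)-f(x)\|\ge\int_0^L\cos\{\omega(t-L/2)\}\,dt-O(\chi L)=L\{\operatorname{sinc}(\delta L/4w)-O(\chi)\}.$$

Choose $\ell$, and then $\delta_0$, so that the error term is at most $\epsilon$. Q.E.D.

### Proof of Theorem 1(i)

Let $L=\|x-y\|$, $\epsilon_1=\epsilon/4$ and $\tilde y=y+\epsilon_1(x-y)$. Both $x$ and $\tilde y$ have depth at least $r=\epsilon_1^2a$.

Apply Lemma 3 to these two points, with $\epsilon_1$, $K_0=\epsilon_1^{-2}$ and $w=(1-\epsilon_1)a$. The argument of sinc is exactly $\delta L/(4a)$. Since $\|f(y)-f(\tilde y)\|\le2\epsilon_1L$,

$$\|f(x)-f(y)\|\ge\{\operatorname{sinc}(\delta L/4a)-\epsilon_1\}(1-\epsilon_1)L-2\epsilon_1L.$$

This implies (3). Q.E.D.

### Proof of Theorem 1(ii)

Apply (8) to $\pm(a,\dots,a,0)$. This gives $\kappa_p\le1+2\pi/\sqrt{p-1}$.

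Conversely, fix $\xi\in(0,1)$ and suppose $\delta\sqrt p\le2\pi(1-\xi)$. Choose $\epsilon\le\xi/2$ so small that $4\epsilon<\operatorname{sinc}\{\pi(1-\xi/2)\}$. For $x\ne y$ in $Q$, put $L=\|x-y\|$ and $\theta=\epsilon L/(2a\sqrt p)\le\epsilon$.

The points $(1-\theta)x$ and $(1-\theta)y$ have depth at least $r=\theta a$. Their images are within $\epsilon L$ of $f(x)$ and $f(y)$, respectively. Take $K_0=1/\epsilon$ and $w=\min\{L/(2\sqrt p),(1-\epsilon)a\}$. Then

$$\frac{\delta L}{4w}\le\frac{\delta\sqrt p}{2(1-\epsilon)}\le\pi(1-\xi/2).$$

For large $p$ we have $\delta\le\delta_0(\epsilon,K_0)$. Lemma 3 then gives

$$\|f(x)-f(y)\|\ge[\operatorname{sinc}\{\pi(1-\xi/2)\}-4\epsilon]L>0.$$

Q.E.D.

Theorem 2 rests on a different lemma. The length bound in its proof is familiar from work on linked curves (Edelstein and Schwarz, 1976).

**Lemma 4.** *Let $f\in\mathcal F(\kappa)$, and let $z(t)$, $0\le t\le1$, be a continuous path of depth at least $r$. Suppose that $\Gamma(t)=f(z(t))$ has length less than $\pi r$. Then the segment from $\Gamma(0)$ to $\Gamma(1)$ has a lift in the interior of $Q$ that runs from $z(0)$ to $z(1)$.*

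*Proof.* Choose $r_1<r$ such that $\Gamma$ has length less than $\pi r_1$. We use the following fact.

(∗) If $o$ lies on the segment between $\Gamma(t_1)$ and $\Gamma(t_2)$, then the arc between these points meets $U(o,r_1)$.

Otherwise, project the arc onto the closed ball. This gives a path on the sphere between antipodal points. Its length is at least $\pi r_1$, and projection does not increase length.

Let $\varphi_t=\varphi_{z(t)}$ on $U(\Gamma(t),r)$. Call two times *compatible* if their maps agree on the intersection of the two balls. The intersection is convex, so agreement at one point is enough. Nearby times are compatible by Lemma 1. It follows that compatibility is locally constant on the set of pairs with $\|\Gamma(t_1)-\Gamma(t_2)\|<2r$.

Hence the set of incompatible pairs $t_1\le t_2$ with $\|\Gamma(t_1)-\Gamma(t_2)\|\le2r_1$ is compact. Suppose it is nonempty, and choose a pair that minimizes $t_2-t_1$. Then $t_1<t_2$. The distance between the two points is exactly $2r_1$, since otherwise $t_2$ could be decreased.

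Let $o$ be their midpoint. By (∗), some $t\in(t_1,t_2)$ has $\|\Gamma(t)-o\|<r_1$. Then $\Gamma(t)$ is within $2r_1$ of both points. By minimality, $t$ is compatible with both $t_1$ and $t_2$. So $\varphi_{t_1}(o)=\varphi_t(o)=\varphi_{t_2}(o)$, a contradiction.

The maps $\varphi_t$ therefore define a single continuous right inverse of $f$ on $\bigcup_tU(\Gamma(t),r_1)$. It sends $\Gamma(t)$ to $z(t)$. By (∗), this union contains the segment from $\Gamma(0)$ to $\Gamma(1)$. Q.E.D.

### Proof of Theorem 2

Put $L=\|x-y\|$ and $h=\|f(x)-f(y)\|$. Suppose that $h<(2\pi r-\kappa L)/(1+2\pi)$. Then $h<r$ and $\kappa L+h<2\pi(r-h)$.

Travel from $x$ to $y$ along the segment. Continue along the image under $\varphi_y$ of the segment from $f(y)$ to $f(x)$. The path ends at a point $\tilde y$ with $\|\tilde y-y\|\le h$, and it has depth at least $r-h$. Its image is a closed curve of length at most $\kappa L+h$.

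Split the path at a point $z$ that halves this length, and apply Lemma 4 to each half. We obtain two lifts of the segment from $f(z)$ to $f(x)$. Both start at $z$, and they end at $x$ and $\tilde y$. Uniqueness of lifts gives $x=\tilde y$, so $L\le h$. Q.E.D.

The statistical results use three further lemmas.

**Lemma 5.** *Let $\beta_0\in\Theta(s,c)$, $x\in Q$ and $\xi\ge0$. If $P(x)\le(1+\xi)\bar P$, then $\|x-\beta_0\|^2\le(1+\xi)D^2$.*

*Proof.* Put $P_1(t)=\lambda_1t+\lambda_2t^2$. Let $A$ be a set of $s$ indices containing the support of $\beta_0$. Then

$$\|x-\beta_0\|^2\le\sum_{j\in A}(|x_j|+c)^2+\sum_{j\notin A}x_j^2. \tag{12}$$

First let $\lambda_1\le2c\lambda_2$. Put $\alpha=4c/(\lambda_1+2c\lambda_2)$, so that $\alpha\lambda_2\ge1$. For $t\ge0$ we have $t^2\le\alpha P_1(t)$ and

$$4c^2+\alpha\{P_1(t)-P_1(c)\}-(t+c)^2=(\alpha\lambda_2-1)(t-c)^2\ge0.$$

So (12) is at most $4sc^2+\alpha\xi\bar P\le4sc^2(1+\xi)$.

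Now let $\lambda_1>2c\lambda_2$. The ratio $(t^2+2ct)/P_1(t)$ is increasing on $(0,a]$. So (12) is at most

$$sc^2+\frac{a+2c}{\lambda_1+a\lambda_2}P(x).$$

At $P(x)=\bar P$, this expression equals $D^2$. Q.E.D.

**Lemma 6.** *Let Assumptions 1–4 hold. Let $x$ be nonrandom, with $\bar g(x)=\bar g(\beta_0)$, $\|x\|=O(c\sqrt s)$, and $d(x)$ bounded away from zero. Then $P(\hat\beta)\le P(x)+o_p(\bar P)$.*

*Proof.* Under Assumption 4(ii), $P(\hat\beta)\le S_n(x)=P(x)+O_p(nq)$, which is enough.

Under Assumption 4(i), the singular values of $G$ are at least $\sqrt b/\|M\|$. Those of the sample Jacobian are thus bounded away from zero on $Q$ wpa1. Apply Lemma 1 to a constant multiple of $\bar g$. Wpa1 there is $\bar x$ with $\bar g(\bar x)=0$, and $\|\bar x-x\|=O_p(\sqrt{p/n})=o_p(c\sqrt s)$. Hence

$$P(\hat\beta)\le S_n(\bar x)=P(\bar x)\le P(x)+O_p(\lambda_1p/\sqrt n)+o_p(\lambda_2sc^2).$$

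Q.E.D.

**Lemma 7.** *Let Assumption 1 hold, and put $Z=\|\tilde\beta-\beta_0\|$ for an estimator $\tilde\beta\in Q$. Suppose that wpa1, $\|m(\tilde\beta)\|\ge c_1Z$ for a constant $c_1>0$, and*

$$n^2\bar g(\tilde\beta)'W_n\bar g(\tilde\beta)\le n^2\bar g(\beta_0)'W_n\bar g(\beta_0)+O_p(t_n)Z.$$

*Then $Z=O_p(\sqrt{q/n}+t_n/n^2)$.*

*Proof.* Integrate the difference of the sample and population Jacobians along the segment from $\beta_0$ to $\tilde\beta$. This gives

$$\|\bar g(\tilde\beta)-\bar g(\beta_0)-m(\tilde\beta)\|=o_p(1)Z. \tag{13}$$

So $\|\bar g(\tilde\beta)\|\ge c_1Z/2-\|\bar g(\beta_0)\|$ wpa1. It follows that $Z^2\le O_p(q/n)+O_p(t_n/n^2)Z$. Q.E.D.

### Proof of Theorem 3

(i) Lemma 6 at $x=\beta_0$ and Lemma 5 give $\|\hat\beta-\beta_0\|\le(1+o_p(1))D$. Since $D\to\infty$, we have $\delta\to0$. For some fixed $\xi>0$, $\delta\|\hat\beta-\beta_0\|/(4a)\le\pi-\xi$ wpa1.

Apply Theorem 1(i) to $f=Mm/\sqrt b$, with $\epsilon<\min\{1-c/a,\operatorname{sinc}(\pi-\xi)\}$. This gives $\|m(\hat\beta)\|\ge c_1\|\hat\beta-\beta_0\|$ wpa1. By convexity, for every $\beta$,

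$$P(\beta_0)-P(\beta)\le(\lambda_1+2c\lambda_2)\sqrt s\,\|\beta-\beta_0\|. \tag{14}$$

Since $S_n(\hat\beta)\le S_n(\beta_0)$, Lemma 7 gives the rate.

(ii) Let $\beta_0$ equal $c$ in its first $s$ coordinates and zero elsewhere. If $\lambda_1\le2c\lambda_2$, put $x^0=-\beta_0$. Otherwise let $x^0$ equal $-a$ in its first $\lfloor\bar P/P_1(a)\rfloor\le s$ coordinates and zero elsewhere. In both cases,

$$P(x^0)\le\bar P,\qquad \|x^0\|\le D,\qquad \|x^0-\beta_0\|^2=D^2-O(1).$$

Put $x=(1-\xi)x^0$ for a small fixed $\xi>0$. Then $d(x)\ge\xi a$, $P(x)\le(1-\xi)\bar P$, and eventually $\delta\|x-\beta_0\|\ge4\pi a$. Take the model given by (8).

Lemma 6 gives $P(\hat\beta)\le(1-\xi+o_p(1))\bar P$, whereas $P(\beta_0)=\bar P$. Since $(\lambda_1+2c\lambda_2)\sqrt s\le2\bar P/(c\sqrt s)$, (14) yields

$$\|\hat\beta-\beta_0\|\ge(\xi/2-o_p(1))c\sqrt s.$$

(iii) Apply (8) to $\pm\beta_0$, with $\beta_0$ as in (ii). Q.E.D.

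### Proof of Theorem 4

(i) Put $R=c\sqrt s$ and $L=\|\hat\beta-\beta_0\|$. Lemmas 5 and 6 give $L\le(2+o_p(1))R$. They also give

$$\lambda_2\|\hat\beta\|^2\le(1+o_p(1))\bar P\le(3+o_p(1))\lambda_2R^2.$$

So wpa1 both $\hat\beta$ and $\beta_0$ have depth at least $r=a-2R>0$. As $\kappa R\le\pi a$,

$$2\pi r-\kappa L\ge2\pi a-2(\kappa+2\pi)R-o_p(1)\ge2\pi\epsilon a-o_p(1).$$

Also $L\le2a$ wpa1. Theorem 2 therefore gives $\|m(\hat\beta)\|\ge c_1L$ wpa1. Conclude with (14) and Lemma 7.

(ii) In Example 2, let $e$ equal $s^{-1/2}$ in its first $s$ coordinates and zero elsewhere. After rescaling to general $a$, the points $\pm t_0e$ belong to $\Theta(s,c)$. Q.E.D.

### Proof of Theorem 5

In both parts, Theorem 3(i) gives $\|\hat\beta-\beta_0\|=O_p(\sqrt{q/n})$. In both parts $q/n=o(\eta^2)$; in (ii) this follows from $nq=o(\Lambda)$ and $\Lambda=O(n^2\eta^2)$. Let $A$ be the support of $\beta_0$. Then $\hat w_j=(1+o_p(1))|\beta_{0j}|^{-\gamma}$ uniformly on $A$, and $\hat w_j\ge\|\hat\beta-\beta_0\|^{-\gamma}$ off $A$.

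(i) We have $S_n^*(\hat\beta^*)\le S_n^*(\beta_0)=O_p(nq+s\lambda_2+s\Lambda)$. Therefore

$$\sum_{j\notin A}|\hat\beta_j^*|\le S_n^*(\beta_0)\,\|\hat\beta-\beta_0\|^\gamma/\lambda_1^*=o_p(1).$$

It follows that $\|\hat\beta^*-\beta_0\|\le(a+c)\sqrt s+o_p(1)$. Theorem 1(i) then gives $\|m(\hat\beta^*)\|\ge c_1\|\hat\beta^*-\beta_0\|$ wpa1.

The analogue of (14) holds with $\lambda_1^*\max_{j\in A}\hat w_j$ in place of $\lambda_1$. Lemma 7 gives (6).

(ii) The condition $s\lambda_1^*=o(\Lambda)$ forces $\eta\to0$. Take

$$\beta_0=(\eta,c,\dots,c,0,\dots,0),\qquad x=(0,-a,\dots,-a,0,\dots,0),$$

where both vectors vanish after coordinate $s$. Eventually $\delta\|x-\beta_0\|\ge4\pi a$, so we may take the model given by (8). Then

$$S_n^*(\hat\beta^*)\le S_n^*(x)=O_p(nq+s\lambda_2+s\lambda_1^*)=o_p(\Lambda).$$

The penalty on the first coordinate gives $|\hat\beta_1^*|=o_p(\eta)$. Hence $\|\hat\beta^*-\beta_0\|\ge\eta/2$ wpa1.

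Since $\Lambda=O(n^2\eta^2)$, the moment term gives $\|\bar g(\hat\beta^*)\|=o_p(\eta)$. In this model $m(\beta)=\bar g(\beta)-\bar g(\beta_0)$, so $\|m(\hat\beta^*)\|=o_p(\eta)$.

On the event $\|\hat\beta^*-\beta_0\|\le D$, however, Theorem 1(i) gives $\|m(\hat\beta^*)\|\ge c_1\|\hat\beta^*-\beta_0\|$. The probability of that event must therefore tend to zero. Q.E.D.
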